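\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Logistic Loss Is Universal\\ for Strong Data Processing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A proper loss assigns a predictive value to a set of features, and processing the features destroys part of it. The largest fraction that can survive, over all labels, is the contraction coefficient of the loss. We show that for every source and every channel, the log-loss has the largest coefficient among all smooth binary proper losses whose regret is jointly convex. No normalization constant appears, and joint convexity is necessary. For losses that are only convex in the forecast, the comparison holds within a factor of two. In terms of divergences, every strong data processing, Brascamp--Lieb-type or logarithmic Sobolev inequality for the Kullback--Leibler (KL) divergence, without an additive term, holds for every tensorizing $\Phi$-entropy with the same constants. In particular, the hypercontractivity ribbon is the smallest $\Phi$-ribbon. The comparison extends to separable losses on larger alphabets. It fails for non-separable ones, because some nonnegative polynomials are not sums of squares.
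\end{abstract}

\section{Introduction}
\label{intro}

A weather service collects detailed measurements $X$ and publishes a noisy summary $Z$. Its users predict different events, such as frost or flooding, and score their predictions with different losses. Suppose that an information-theoretic analysis shows that, whatever the event, $Z$ carries at most $30\%$ of the Shannon information that $X$ carries about it. This is a statement about the log-loss. Could a user with another loss extract $60\%$ of the value of $X$ from the same summary? If so, the analysis would have to be repeated for every loss.

Painsky and Wornell \cite{PW18,PW20} showed that the regret of a smooth, proper and convex binary loss is at most a constant times the KL divergence. The constant depends on the loss and the reverse inequality is false in general, so their result does not control a ratio of two regrets. Here we prove universality for these ratios. If the regret is jointly convex, then the figure of $30\%$ remains valid as it stands, for every source and channel. No other smooth proper loss has this property, although every convex one has it within a factor of two.

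The losses in question correspond to the $\Phi$-entropies for which $1/\Phi''$ is concave. These are the entropies that tensorize \cite{LO00,Cha04,Wol07}. Their Sobolev inequalities were developed by Chafa\"i \cite{Cha04}, and their contraction coefficients by Raginsky \cite{Rag16} and by Beigi and Gohari \cite{BG18}; see \cite{KO24,WG25} for recent work. The lower end of the family is known: the quadratic loss has the smallest coefficient \cite{Rag16,BG18}. At the upper end, the results we know of use additional structure. They derive the inequalities for all $\Phi$ from a curvature bound \cite{Cha04}, pass from the logarithm to power functions \cite{LO00,APS22}, or assume operator convexity and maximize over the source \cite{CRS94}. We show that the inequality for the logarithm is sufficient by itself.

From the viewpoint of divergence inequalities, this is a transfer principle. Sharp KL inequalities are often proved with tools specific to the logarithm, and we obtain their counterparts for all $\Phi$ without revisiting those proofs. The key observation is that, after Legendre duality, contraction is linear in the derivative of the activation function that matches the loss, while joint convexity says that this derivative is log-concave. The localization method of convex geometry \cite{KLS95,FG04} then reduces the problem to exponentials, and exponentials are dual to the KL divergence.

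\section{Basic Definitions}
\label{basic}

Let $l(y,q)$ be a proper loss for a label $y\in\{0,1\}$ and a forecast $q\in[0,1]$, and let $G(p)=p\,l(1,p)+(1-p)\,l(0,p)$ be its generalized entropy. Put $\Phi=-G$. By Savage's representation \cite{Sav71}, the regret of forecasting $q$ when the truth is $p$ is the Bregman divergence
\begin{align}
D_\Phi(p\|q)&=\Phi(p)-\Phi(q)-\Phi'(q)(p-q)\nonumber\\
&=\int_0^1(1-t)(p-q)^2\,w\big(q+t(p-q)\big)\,dt,
\label{bregman}
\end{align}
where $w=\Phi''$ is the \emph{weight function}.

It is convenient to allow other domains. A \emph{generator} is a continuous function $\Phi$ on a nondegenerate interval $I$, such that $w=\Phi''$ exists and is continuous and positive in the interior of $I$. We write $v=1/w$. A binary proper loss is \emph{smooth} if $-G$ is a generator on $[0,1]$. In that case $\partial_q l(0,q)=qw(q)$ and $\partial_q l(1,q)=-(1-q)w(q)$. Hence the loss is \emph{convex} in $q$ if and only if
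\begin{equation}
\frac{v(q)}{q}\ \text{is nonincreasing},\quad
\frac{v(q)}{1-q}\ \text{is nondecreasing};
\label{convex}
\end{equation}
compare \cite{RW10,PW18}.

A generator, or a loss, is \emph{jointly convex} if $D_\Phi$ is a convex function of the pair $(p,q)$ in the interior of $I^2$. By (\ref{bregman}) and a second order expansion, this is equivalent to convexity of $(x,y)\mapsto y^2/v(x)$, and therefore to concavity of $v$ \cite{BB01}.

There is a third description. The canonical link is $s=\Phi'(q)$, and its inverse is the activation function that matches the loss. The derivative of the activation is $k(s)=dq/ds=v(q)$. Using right derivatives,
\begin{equation}
(\log k)'(s)=v'(q).
\label{link}
\end{equation}
Thus joint convexity means that $k$ is \emph{log-concave}. For a binary loss, $k$ is a probability density. Table~\ref{table} lists examples.

Let $(X,Z)$ be any pair of random variables, not necessarily discrete. For an integrable $f=f(X)$ with values in $I$, define
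\[
H_\Phi(f)=\E\,\Phi(f)-\Phi(\E f),\qquad \bar f=\E[f\mid Z].
\]
Suppose that $Y-X-Z$ is a Markov chain and $f=P(Y=1\mid X)$. Then $H_\Phi(f)$ and $H_\Phi(\bar f)$ are the reductions in Bayes risk obtained by observing $X$ and $Z$, respectively. The \emph{contraction coefficient} $\eta_\Phi(X;Z)$ is the least $\eta\in[0,1]$ such that
\begin{equation}
H_\Phi(\bar f)\le\eta\,H_\Phi(f)
\label{sdpi}
\end{equation}
for all $f$ with $H_\Phi(f)<\infty$. Rescaling the loss does not change it.

For $\Phi(x)=x\log x$ on $[0,\infty)$ we write $\Ent$ and $\eta_\KL$. If $g=dQ_X/dP_X$, then $\Ent(g)=D_\KL(Q_X\|P_X)$, so $\eta_\KL$ is the strong data processing constant of Ahlswede and G\'acs \cite{AG76}. It is also the coefficient of the binary log-loss, $\sup_Y I(Y;Z)/I(Y;X)$ \cite{AGKN13}. The coefficient of the quadratic loss is the squared maximal correlation $\rho^2$, and nearly constant functions $f$ show that $\rho^2\le\eta_\Phi$ for every generator.

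\begin{table*}[!t]
\caption{Smooth convex binary losses and their contraction coefficients ($\mathcal N$ is the standard normal distribution function)}
\label{table}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
Density $k$ of the activation & $v(q)=1/w(q)$ & Jointly convex & $\eta_\Phi$\\
\hline\hline
Uniform (quadratic loss) & $1/2$ & yes & $\rho^2$\\ \hline
Triangular & $\sqrt{2\min\{q,1-q\}}$ & yes & in $[\rho^2,\eta_\KL]$\\ \hline
Logistic (log-loss) & $q(1-q)$ & yes & $\eta_\KL$\\ \hline
Gaussian & $\mathcal N'(\mathcal N^{-1}(q))$ & yes & $\eta_\KL$\\ \hline
Laplace & $\min\{q,1-q\}$ & yes & $\eta_\KL$\\ \hline
$e^{|s|}/2$ on $|s|\le\log 2$ & $\max\{q,1-q\}$ & no & can exceed $\eta_\KL$\\ \hline
\end{tabular}
\end{table*}

\section{Main Result}
\label{main}

\begin{theorem}
\label{thm:main}
A generator $\Phi$ satisfies
\begin{equation}
\eta_\Phi(X;Z)\le\eta_\KL(X;Z)\quad\text{for every pair }(X,Z)
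\label{universal}
\end{equation}
if and only if it is jointly convex. If $\Phi$ comes from a smooth binary proper loss that is jointly convex and unbounded, then (\ref{universal}) holds with equality for every pair.
\end{theorem}

The proof is in Appendix~A.

The coefficients of all jointly convex losses therefore lie in $[\rho^2,\eta_\KL]$. The quadratic loss and the log-loss attain the two ends. When the ends coincide, the coefficient does not depend on the loss at all. On finite alphabets they always coincide after maximizing over the source for a fixed channel \cite{AG76}. So the maximized coefficient is the same for every jointly convex generator, as it is for the operator convex generators of \cite{CRS94}.

The theorem compares worst cases over labels. For a fixed label, another loss may retain a larger fraction than the log-loss does. What the proof shows is that some other label then does at least as well, in the limit, under the log-loss.

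One special case is elementary. If $w$ is a mixture of reciprocals of positive affine functions, then (\ref{universal}) follows by applying the KL inequality to affine images of $f$ and integrating. This covers the powers $x^r$ with $1<r\le2$. Such mixtures are real-analytic, however, whereas $v$ in Theorem~\ref{thm:main} may be any positive concave function.

The class studied in \cite{PW18} requires convexity only in the forecast. By Theorem~\ref{thm:main}, exact universality cannot hold on all of it. The price is a constant that does not depend on the loss.

\begin{corollary}
\label{cor:convex}
For every smooth, proper and convex binary loss and every pair $(X,Z)$,
\[
\eta_\Phi\le\frac{2\eta_\KL}{1+\eta_\KL}.
\]
In particular, $\eta_\Phi\le2\eta_\KL$ and $1-\eta_\Phi\ge\frac12(1-\eta_\KL)$.
\end{corollary}

We turn to divergence inequalities. Many of them are contraction statements for a suitable channel.

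\begin{corollary}
\label{cor:transfer}
Let $\Phi$ be a jointly convex generator and let $c>0$. In each part below, if the first inequality holds for all positive $g$, then the second holds for all $f$ with values in the interior of $I$.

(a) For random variables $X,Z_1,\dots,Z_n$, weights $\lambda_j>0$ and integrable functions of $X$:
\begin{align*}
\textstyle\sum_j\lambda_j\,\Ent(\E[g\mid Z_j])&\le\Ent(g),\\
\textstyle\sum_j\lambda_j\,H_\Phi(\E[f\mid Z_j])&\le H_\Phi(f).
\end{align*}

(b) For an irreducible finite Markov chain with rate matrix $L$, not necessarily reversible, under its stationary law:
\begin{align*}
c\,\Ent(g)&\le-\E[(Lg)\log g],\\
c\,H_\Phi(f)&\le-\E[(Lf)\,\Phi'(f)].
\end{align*}

(c) For a probability measure with a smooth positive density on $\R^n$ or on a closed connected Riemannian manifold, and smooth functions that are constant outside a compact set:
\begin{align*}
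c\,\Ent(g)&\le\E\big[|\nabla g|^2/g\big],\\
c\,H_\Phi(f)&\le\E\big[\Phi''(f)\,|\nabla f|^2\big].
\end{align*}
\end{corollary}

Both corollaries are proved in Appendix~B.

For $X=(Z_1,\dots,Z_n)$, the weights admissible in the two lines of (a) form the hypercontractivity ribbon and the $\Phi$-ribbon of \cite{BG18}. Hence the hypercontractivity ribbon is the intersection of all $\Phi$-ribbons. Parts (b) and (c) say that the modified and the classical logarithmic Sobolev inequalities imply every $\Phi$-Sobolev inequality, with no loss in the constant and no curvature assumption.

Finally, let the label take $m$ values. Then $f(X)$ lies in the probability simplex, $\Phi$ is a convex function on the simplex, and $H_\Phi$ and $\eta_\Phi$ are defined as before. Following \cite{PW18}, call $\Phi$ \emph{separable} if $\Phi(\underline p)=\sum_{i=1}^m\Phi_i(p_i)$, where the $\Phi_i$ are generators on $[0,1]$.

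\begin{theorem}
\label{thm:multi}
(a) Let $\Phi$ be separable. If each $\Phi_i$ is jointly convex, then $\eta_\Phi\le\eta_\KL$. If each $D_{\Phi_i}$ is convex in its second argument, then $\eta_\Phi\le2\eta_\KL/(1+\eta_\KL)$.

(b) There is a strictly proper polynomial loss on $m=15$ symbols, with jointly convex regret, such that $\eta_\Phi(X;Z)>\eta_\KL(X;Z)$ for some pair $(X,Z)$.
\end{theorem}

The proof is in Appendix~C. Part (b) shows that Theorem~\ref{thm:main} cannot be derived from joint convexity by an argument that works in every dimension.

\section{Illustrations}
\label{illustrations}

\emph{Rankings.} Let $X$ be a uniform permutation of $n\ge2$ items, and let $Z=(J,X(J))$ for an independent uniform index $J$. Bristiel and Caputo \cite{BC24} proved that $\eta_\KL=\log n/\log n!$. By Theorem~\ref{thm:main}, one random position retains at most this fraction of the predictive value of the ranking, for every binary label and every jointly convex loss. For the Gaussian and Laplace rows of Table~\ref{table}, this is the exact coefficient.

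\emph{Dependent features.} Let $X=(X_1,\dots,X_n)$, and let $X_{-i}$ omit coordinate $i$. Approximate tensorization with constant $C$ is the inequality
\begin{equation}
H_\Phi(f)\le C\sum_{i=1}^n\E\,D_\Phi\big(f\,\big\|\,\E[f\mid X_{-i}]\big).
\label{AT}
\end{equation}
It bounds the value of all the features by the regrets of omitting them one at a time. The $i$th summand equals $H_\Phi(f)-H_\Phi(\E[f\mid X_{-i}])$. So (\ref{AT}) says that $\eta_\Phi\le1-1/(Cn)$ for $Z=(J,X_{-J})$. For $\Ent$, it holds with $C$ independent of $n$ in the hard-core model on graphs of bounded degree, at any fixed fugacity below the tree uniqueness threshold \cite{CLV21}. The same $C$ now serves every jointly convex $\Phi$.

\emph{The sphere.} The uniform measure on the unit sphere $S^n$ satisfies the hypothesis of Corollary~\ref{cor:transfer}(c) with $c=2n$ \cite{MW82}. Consequently,
\[
H_\Phi(f)\le\frac1{2n}\,\E\big[\Phi''(f)|\nabla f|^2\big]
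\]
for every jointly convex $\Phi$. The constant is optimal for each of them, as one sees by taking $f$ to be a constant plus a small multiple of a coordinate.

\emph{A convex loss that beats the log-loss.} Take the last row of Table~\ref{table}, which satisfies (\ref{convex}). Let $X$ be a fair bit, and let $Z$ be $X$ flipped with probability $(1-s)/2$. Then $\eta_\KL=s^2$ \cite{AG76}. For $f=X$, formula (\ref{bregman}) gives
\[
\frac{H_\Phi(\bar f)}{H_\Phi(f)}=\frac{(1+s)\log(1+s)-s}{2\log2-1}
\sim\frac{s^2}{4\log2-2}
\]
as $s\to0$. So the factor $2$ in Corollary~\ref{cor:convex} cannot be lowered below $1/(4\log2-2)>1.29$.

\section{Conclusions and discussion}

A contraction bound proved for the log-loss holds unchanged for a smooth binary proper loss, on every source and channel, exactly when the regret of that loss is jointly convex. This complements the universality of \cite{PW18}, which concerns the size of a single regret. For example, a release mechanism that limits the fraction of Shannon information revealed about every binary attribute gives the same guarantee against an adversary who uses any jointly convex loss. Similarly, a rate of entropy decay for a Markov process is a rate of decay for every tensorizing $\Phi$-entropy.

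We leave three questions open. The first is the best factor for losses that are only convex, which lies between $1.29$ and $2$. The second is the smallest alphabet on which the failure in Theorem~\ref{thm:multi}(b) occurs. The third is whether $\eta_\Phi\le C\eta_\KL$ holds, with an absolute constant $C$, for all jointly convex losses on all alphabets.

\section*{Appendix A: Proof of Theorem \ref{thm:main}}

We need a one-dimensional localization lemma. It is a variant of the reduction to exponential needles of Kannan, Lov\'asz and Simonovits \cite{KLS95}, and the extremal argument follows Fradelizi and Gu\'edon \cite{FG04}. We prove it because our integrands need not be continuous. A \emph{truncated exponential} is a function $e^{\theta t}\one_J(t)$, where $\theta\in\R$ and $J$ is an interval of positive length.

\begin{lemma}
\label{lem:loc}
Let $\psi_1,\psi_2$ be bounded measurable functions on $[\alpha,\beta]$ with $t\psi_1(t)\ge0$. Call a function $\kappa$ on $[\alpha,\beta]$ \emph{balanced} if $\int\kappa\psi_1=0$. If $\int\kappa\psi_2\le0$ for every balanced truncated exponential $\kappa$, then the same holds for every balanced bounded log-concave $\kappa\ge0$.
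\end{lemma}

\begin{IEEEproof}
Suppose that $k$ is a counterexample. Subtract a small positive constant from $\psi_2$. We still have $\int k\psi_2>0$, and now $\int\kappa\psi_2<0$ for every balanced truncated exponential.

Choose $\kappa$ to maximize $\int\kappa\psi_2$ among balanced log-concave functions with $0\le\kappa\le k$. A maximizer exists. Indeed, these functions are unimodal and uniformly bounded, so by Helly's selection theorem a maximizing sequence has a pointwise convergent subsequence. Log-concavity and both integrals pass to the limit. The maximum is positive, so $J=\{\kappa>0\}$ is an interval of positive length.

For $\delta>0$ and $\theta\in\R$, put $e_{\delta,\theta}(t)=\min\{\kappa(t)/\delta,\,e^{\theta t}\}$. The function
\[
\kappa-\delta e_{\delta,\theta}=e^{\theta t}\big(\kappa e^{-\theta t}-\delta\big)_+
\]
lies between $0$ and $k$. It is log-concave, because $x\mapsto\log(e^x-\delta)$ is concave and increasing for $x>\log\delta$.

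We claim that for all small $\delta$ there is a $\theta_\delta$, bounded uniformly in $\delta$, for which $e_{\delta,\theta_\delta}$ is balanced. If $\psi_1=0$ almost everywhere on $J$, take $\theta_\delta=0$. Otherwise $\psi_1$ takes both signs on subsets of $J$ of positive measure, since $\kappa$ is balanced. As $t\psi_1(t)\ge0$, the integral $\int_Je^{\theta t}\psi_1$ is then positive at $\theta=M$ and negative at $\theta=-M$ for a large $M$. By dominated convergence, the same is true of $\int e_{\delta,\theta}\psi_1$ for small $\delta$. Continuity in $\theta$ proves the claim.

Maximality of $\kappa$ now gives $\int e_{\delta,\theta_\delta}\psi_2\ge0$. Let $\delta\to0$ along a sequence with $\theta_\delta\to\theta$. The limit $e^{\theta t}\one_J$ is balanced and has a nonnegative integral against $\psi_2$, a contradiction.
\end{IEEEproof}

\subsection*{Step 0: truncation}

For any generator, it suffices to verify (\ref{sdpi}) when $f$ takes values in a compact subinterval of the interior of $I$. To see this, let $f$ be nonconstant, so that $\mu=\E f$ is an interior point. Let $f_n$ be $f$ clipped to compact intervals that contain $\mu$ and increase to the interior of $I$. Then
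\[
H_\Phi(f_n)\le\E D_\Phi(f_n\|\mu)\le\E D_\Phi(f\|\mu)=H_\Phi(f).
\]
Also $\bar f_n\to\bar f$ in $L^1$, and $H_\Phi(\bar f_n)=\E D_\Phi(\bar f_n\|\mu)-D_\Phi(\E f_n\|\mu)$. Fatou's lemma gives $H_\Phi(\bar f)\le\liminf H_\Phi(\bar f_n)$.

\subsection*{Step 1: a dual problem that is linear in the loss}

Let $\Phi$ be jointly convex and fix $\eta>\eta_\KL$. Let $f$ be nonconstant, with mean $\mu$ and values in a compact subinterval $[a,b]$ of the interior of $I$. Subtracting an affine function, assume that $\Phi(\mu)=\Phi'(\mu)=0$. Then $H_\Phi(f)=\E\Phi(f)$, $H_\Phi(\bar f)=\E\Phi(\bar f)$, and
\[
\alpha:=\Phi'(a)<0<\Phi'(b)=:\beta.
\]
For a bounded measurable $\kappa\ge0$ on $[\alpha,\beta]$, extended by zero, define
\[
A_\kappa(s)=\int_0^s(s-t)\kappa(t)\,dt,\qquad s\in\R.
\]
This function is convex and $C^1$, and $0\le A_\kappa(s)\le sA_\kappa'(s)$.

Let $k=v\circ(\Phi')^{-1}$ on $[\alpha,\beta]$. It is bounded, and it is log-concave by (\ref{link}). We have
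\begin{equation}
A_k(s)=\max_{x\in[a,b]}\{s(x-\mu)-\Phi(x)\}.
\label{conj}
\end{equation}
Indeed, both sides vanish at $0$. Both have derivative $(\Phi')^{-1}(s^*)-\mu$, where $s^*$ is $s$ clipped to $[\alpha,\beta]$, and $(\Phi')^{-1}(s^*)$ is the maximizer.

Define the bounded random variables
\[
h=\Phi'(\bar f),\qquad u=\eta^{-1}\E[h\mid X]+c_0,
\]
and choose the constant $c_0$ so that $\E A_k'(u)=0$. This is possible because the expectation is continuous in $c_0$, with limits $a-\mu<0$ and $b-\mu>0$. Since $h$ is a function of $Z$, every bounded $y=y(X)$ with $\E y=0$ satisfies
\begin{equation}
\eta\,\E[uy]=\E[hy]=\E[h\bar y].
\label{adjoint}
\end{equation}

From now on $u$ and $h$ are fixed, and $\kappa$ varies. Put
\[
L_1(\kappa)=\E A_\kappa'(u),\qquad L_2(\kappa)=\eta\,\E A_\kappa(u)-\E A_\kappa(h).
\]
By Fubini's theorem, $L_i(\kappa)=\int\kappa\psi_i$, where for $t>0$
\[
\psi_1(t)=P(u>t),\quad \psi_2(t)=\eta\E(u-t)_+-\E(h-t)_+,
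\]
and for $t<0$
\[
\psi_1(t)=-P(u<t),\quad \psi_2(t)=\eta\E(t-u)_+-\E(t-h)_+.
\]
These functions are bounded on $[\alpha,\beta]$, we have $t\psi_1(t)\ge0$, and $k$ is balanced.

By (\ref{conj}), $A_k(u)\ge u(f-\mu)-\Phi(f)$ and $A_k(h)=h(\bar f-\mu)-\Phi(\bar f)$. Applying (\ref{adjoint}) to $y=f-\mu$ yields
\begin{equation}
H_\Phi(\bar f)-\eta H_\Phi(f)\le L_2(k).
\label{lower}
\end{equation}

\subsection*{Step 2: truncated exponentials}

Let $\kappa=e^{\theta t}\one_J$ be balanced. We may take $J$ closed. Write $A=A_\kappa$. We show that $L_2(\kappa)\le0$.

If $0$ is not an interior point of $J$, then $A'$ does not change sign. So $L_1(\kappa)=0$ forces $A'(u)=0$, and hence $A(u)=0$, almost surely. Thus $L_2(\kappa)=-\E A(h)\le0$.

Suppose that $0$ is an interior point of $J$. Define
\[
\Psi_\theta(y)=\frac{(1+\theta y)\log(1+\theta y)-\theta y}{\theta^2},\qquad\Psi_0(y)=\frac{y^2}2.
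\]
On $J$, the function $A'(s)=\int_0^se^{\theta t}dt$ is the inverse of $\Psi_\theta'$. As in (\ref{conj}),
\[
A(s)=\max_{y\in A'(J)}\{sy-\Psi_\theta(y)\}\qquad(s\in\R),
\]
and the maximum is attained at $y=A'(s)$.

Take $y=A'(u)$. This is a bounded function of $X$ with $\E y=L_1(\kappa)=0$. Both $y$ and $\bar y$ lie in the compact interval $A'(J)$. Hence $A(u)=uy-\Psi_\theta(y)$ and $A(h)\ge h\bar y-\Psi_\theta(\bar y)$. By (\ref{adjoint}),
\begin{equation}
L_2(\kappa)\le\E\Psi_\theta(\bar y)-\eta\,\E\Psi_\theta(y).
\label{upper}
\end{equation}
If $\theta\ne0$, then $g=1+\theta y$ takes values in $\{e^{\theta t}:t\in J\}$ and has mean one. The right side of (\ref{upper}) equals $\theta^{-2}[\Ent(\bar g)-\eta\,\Ent(g)]$, which is nonpositive. If $\theta=0$, apply the KL inequality to $g=1+\vartheta y$, divide by $\vartheta^2$ and let $\vartheta\to0$. This gives $\E\bar y^2\le\eta\,\E y^2$, with the same conclusion.

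Lemma~\ref{lem:loc} now gives $L_2(k)\le0$, and (\ref{lower}) gives $H_\Phi(\bar f)\le\eta H_\Phi(f)$. Letting $\eta\downarrow\eta_\KL$ and using Step~0 proves (\ref{universal}).

\subsection*{Step 3: necessity}

We use the known link between tensorization and concavity of $v$ \cite{Wol07}. Let $X=(B,S)$, where $B\in\{0,1\}$ and $S\in\{\pm1\}$ are independent and uniform. Let $Z$ consist of a uniformly chosen coordinate of $X$ and its index. For $g\ge0$ of mean one,
\[
\Ent(g)-\Ent(\E[g\mid B])-\Ent(\E[g\mid S])
\]
is the mutual information of $B$ and $S$ under the law $gP_X$. Hence $\eta_\KL\le\frac12$, and (\ref{universal}) implies
\[
H_\Phi(\E[f\mid S])\le H_\Phi(f)-H_\Phi(\E[f\mid B]).
\]
Fix interior points $x_0,x_1$ and take $f=x_B+\varepsilon S\,v(x_B)$. Put $x_*=(x_0+x_1)/2$ and $v_*=(v(x_0)+v(x_1))/2$. Up to $o(\varepsilon^2)$, the two sides equal $\varepsilon^2v_*^2/(2v(x_*))$ and $\varepsilon^2v_*/2$. So $v_*\le v(x_*)$. Since $v$ is continuous, it is concave.

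\subsection*{Step 4: unbounded losses}

If the loss is unbounded, then $w$ is not integrable near $0$ or near $1$. By symmetry, assume the former. Let $r(q)=qv'(q)/v(q)$, with the right derivative. As $v$ is concave and positive, $r\le1$. If $r\le1-\varepsilon$ near $0$ for some $\varepsilon>0$, then $v(q)\ge Cq^{1-\varepsilon}$ there with $C>0$, and $w$ would be integrable. So $r(q_n)\to1$ along some sequence $q_n\to0$.

For $0<x\le1$, concavity gives
\[
x\le\frac{v(q_nx)}{v(q_n)}\le1-r(q_n)(1-x).
\]
Thus $\Phi_n(x)=v(q_n)q_n^{-2}\Phi(q_nx)$ satisfies $\Phi_n''(x)\to1/x$, uniformly on compact subsets of $(0,1]$. Let $g$ take values in such a subset. Applying (\ref{sdpi}) to $q_ng$ gives $H_{\Phi_n}(\bar g)\le\eta_\Phi H_{\Phi_n}(g)$. By (\ref{bregman}), the limit is $\Ent(\bar g)\le\eta_\Phi\Ent(g)$. Homogeneity of $\Ent$ and Step~0 give $\eta_\KL\le\eta_\Phi$. \hfill$\square$

\section*{Appendix B: Proofs of Corollaries \ref{cor:convex} and \ref{cor:transfer}}

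\emph{Corollary~\ref{cor:convex}.} We use the concave majorant, as is standard for quasi-concave functions in interpolation theory \cite{BL76}. Let $q=\lambda x+(1-\lambda)y$ with $0<x\le q\le y<1$ and $\lambda\in[0,1]$. By (\ref{convex}),
\begin{align*}
v(q)&\ge\frac{1-q}{1-x}\,v(x)\ge\lambda v(x),\\
v(q)&\ge\frac qy\,v(y)\ge(1-\lambda)v(y).
\end{align*}
So the least concave majorant $\hat v$ of $v$ on $(0,1)$ satisfies $v\le\hat v\le2v$. Let $\hat\Phi''=1/\hat v$. Then $\hat\Phi$ is a jointly convex generator on $(0,1)$, and $D_{\hat\Phi}\le D_\Phi\le2D_{\hat\Phi}$ by (\ref{bregman}).

Take $f$ with values in a compact subinterval of $(0,1)$. For either generator, $H(\bar f)=\E D(\bar f\|\E f)$ and $H(f)-H(\bar f)=\E D(f\|\bar f)$. With $\eta=\eta_\KL$, Theorem~\ref{thm:main} gives
\begin{align*}
(1-\eta)H_\Phi(\bar f)&\le2(1-\eta)H_{\hat\Phi}(\bar f)\\
&\le2\eta\,[H_{\hat\Phi}(f)-H_{\hat\Phi}(\bar f)]\\
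&\le2\eta\,[H_\Phi(f)-H_\Phi(\bar f)].
\end{align*}
Rearranging and using Step~0 proves the claim. \hfill$\square$

\emph{Corollary~\ref{cor:transfer}.} For (a), put $\lambda=\sum_j\lambda_j$. Let $J$ be independent of all the variables, with $P(J=j)=\lambda_j/\lambda$, and set $Z=(J,Z_J)$. For every generator,
\[
\lambda H_\Phi(\bar f)=\textstyle\sum_j\lambda_jH_\Phi(\E[f\mid Z_j]).
\]
The hypothesis says that $\eta_\KL\le1/\lambda$, so Theorem~\ref{thm:main} applies.

For (b), let $P_t=e^{tL}$. For (c), write the density as $e^{-U}$ and let $P_t$ be the Markov semigroup of $L=\Delta-\nabla U\cdot\nabla$. In both cases the hypothesis implies
\[
\Ent(P_tg)\le e^{-ct}\Ent(g),\qquad t\ge0.
\]
This is Gr\"onwall's inequality in case (b), and \cite[Thm.~5.2.1]{BGL14} in case (c). Let $Z$ and $X$ be the states of the stationary process at times $0$ and $t$, so that $\bar f=P_tf$. Theorem~\ref{thm:main} gives $H_\Phi(P_tf)\le e^{-ct}H_\Phi(f)$.

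The functions $f$ under consideration belong to the $L^2$ domain of $L$, and $P_tf$ stays in a fixed compact subinterval of the interior of $I$. We may therefore differentiate at $t=0$, obtaining $\E[\Phi'(f)Lf]\le-cH_\Phi(f)$. This is (b), and integration by parts gives (c). \hfill$\square$

\section*{Appendix C: Proof of Theorem \ref{thm:multi}}

For (a), note that $H_\Phi(f)=\sum_iH_{\Phi_i}(f_i)$. Apply Theorem~\ref{thm:main} or Corollary~\ref{cor:convex} to each summand. In the second case, (\ref{convex}) follows from convexity of $D_{\Phi_i}(0\|\cdot)$ and $D_{\Phi_i}(1\|\cdot)$.

For (b), fix a nonnegative quartic form $r(\theta)$ on $\R^4$ that is not a sum of squares of quadratic forms. Such forms exist by a theorem of Hilbert. An example of Choi and Lam \cite{CL77} is
\[
\theta_1^2\theta_2^2+\theta_2^2\theta_3^2+\theta_3^2\theta_1^2+\theta_4^4-4\theta_1\theta_2\theta_3\theta_4.
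\]
Let $\mathcal Q$ be the $10$-dimensional space of quadratic forms in $\theta$. The cone of sums of squares is closed. So some linear functional $\mathcal L$ on quartic forms has $\mathcal L(r)<0$ and $\mathcal L(Q^2)\ge0$ for all $Q\in\mathcal Q$. After adding to $\mathcal L$ a small multiple of integration over the unit sphere, we may assume that $\langle Q,Q'\rangle=\mathcal L(QQ')$ is an inner product. Denote its norm by $\|\cdot\|$. For $z,z'\in\R^4$, let $z\circ z'\in\mathcal Q$ be the form $(z\cdot\theta)(z'\cdot\theta)$.

\subsection*{The source}

Let $\varphi_\sigma$ be the density of the centered Gaussian law on $\R^4$ with covariance $\sigma I_4$. For a small fixed $\delta>0$, the function $\varphi_1-\delta\,r(\partial)\varphi_{1/2}$ is an even probability density, bounded by $2\varphi_1$. Let $X$ have this density. Then
\begin{equation}
\E e^{\theta\cdot X}=e^{|\theta|^2/2}-\delta r(\theta)e^{|\theta|^2/4}\le e^{|\theta|^2/2}.
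\label{subg}
\end{equation}
Comparing Taylor coefficients gives $\E(\theta\cdot X)^2=|\theta|^2$ and $\E(\theta\cdot X)^4=3|\theta|^4-24\delta r(\theta)$. Writing $Q_0$ for the form $|\theta|^2$, we obtain
\begin{equation}
\E[X\circ X]=Q_0,\quad \E\|X\circ X\|^2=3\|Q_0\|^2-24\delta\mathcal L(r).
\label{moments}
\end{equation}
Fix $\varepsilon>0$ so small that $\tau:=-\delta\mathcal L(r)-\varepsilon\E|X|^4>0$.

\subsection*{The loss}

For $x=(z,Q)\in\R^4\times\mathcal Q$ and $N\ge1$, put $|x|_N^2=|z|^2+N\|Q\|^2$ and
\[
\Phi(x)=\frac{|z|^2+\|Q\|^2-\langle z\circ z,Q\rangle}2+\frac{\|z\circ z\|^2}{12}+\varepsilon|x|_N^4.
\]
Write $\Phi^{(j)}$ for the $j$th derivative, viewed as a multilinear form. By the vector form of (\ref{bregman}), $D_\Phi$ is jointly convex on a convex set if $(x,y)\mapsto\Phi^{(2)}(x)[y,y]$ is convex for $x$ in that set. The second derivative of this function in the direction $(a,b)$ is
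\[
\Phi^{(4)}[a,a,y,y]+4\Phi^{(3)}[a,y,b]+2\Phi^{(2)}[b,b].
\]
At $x=0$ the Hessian is the identity for the norm $|\cdot|_1$. Near $0$, the minimum of this expression over $b$ is therefore
\[
B_x(a,y)=\Phi^{(4)}[a,a,y,y]-2\,\omega^{\mathsf T}(\Phi^{(2)})^{-1}\omega,
\]
where $\omega=\Phi^{(3)}[a,y,\cdot]$.

The term $\varepsilon|x|_N^4$ contributes to $B_0$ only through the fourth derivative, and its contribution is at least $8\varepsilon|a|_N^2|y|_N^2$. The remaining part $B'$ of $B_0$ is a biquadratic form that does not depend on $N$. For $a,y\in\R^4\times\{0\}$ we have $\omega=(0,-a\circ y)$, so
\[
B'(a,y)=2\mathcal L\big((a\cdot\theta)^2(y\cdot\theta)^2\big)-2\|a\circ y\|^2=0.
\]
Thus every monomial of $B'$ contains a $\mathcal Q$-coordinate. It follows that $|B'(a,y)|\le CN^{-1/2}|a|_N^2|y|_N^2$, with $C$ independent of $N$.

Fix $N$ so large that $B_0(a,y)>0$ for all nonzero $a,y$. By compactness of the unit spheres, $B_x\ge0$ and $\Phi^{(2)}(x)$ is positive definite for all $x$ in a ball about $0$. Choose a $14$-dimensional simplex inside this ball, with $0$ in its interior and vertices $x_1,\dots,x_{15}$. Identify it affinely with the probability simplex. The loss $l(i,q)=D_\Phi(x_i\|q)$ is polynomial and strictly proper, and its regret $D_\Phi$ is jointly convex.

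\subsection*{The label}

For small $t>0$, let
\[
f_t=\Big(tX,\ \tfrac{t^2}2(X\circ X-Q_0)\Big),
\]
which has mean zero. Put $M=\E\|X\circ X\|^2$. By (\ref{moments}),
\begin{align*}
\E\Phi(f_t)&=2t^2+t^4\Big(\frac M{12}-\frac{M-\|Q_0\|^2}8+\varepsilon\E|X|^4\Big)\\
&\qquad+O(t^6)\\
&=2t^2-\tau t^4+O(t^6).
\end{align*}
Also $\E[X_jf_t]=(te_j,0)$, where $e_j$ is the $j$th unit vector.

Let $\chi=\one\{|X|\le t^{-1/2}\}$, and set $f=\chi f_t$ and $\xi=\chi X$. Then $f=O(t^{1/2})$ uniformly, so $f$ takes values in the simplex for small $t$. Since $X$ has Gaussian tails, truncation changes each of the expectations above by $O(t^6)$. With $\mu=\E f$ and $d_j=\E[\xi_jf]$, we get
\begin{align*}
H_\Phi(f)&=2t^2-\tau t^4+O(t^6),\\
V:=\frac12\sum_{j=1}^4\Phi^{(2)}(\mu)[d_j,d_j]&=2t^2+O(t^6).
\end{align*}
Fix $t$ so small that $0<H_\Phi(f)<V$.

\subsection*{The channel}

For $0<s<t^{1/2}$, let $Z=(J,S)$. Here $J$ is uniform on $\{1,\dots,4\}$ and independent of $X$, and
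\[
P(S=\pm1\mid X,J)=\tfrac12(1\pm s\xi_J).
\]
By symmetry $\E\xi=0$, so $Z$ is uniform and $\bar f=\mu+sSd_J$. Hence, as $s\to0$,
\begin{equation}
H_\Phi(\bar f)=\frac{s^2}4V+o(s^2).
\label{vectorgain}
\end{equation}

Now let $g\ge0$ have mean one, and put $b=\E[\xi g]$. Then $|b|\le t^{-1/2}$ and $\bar g=1+sSb_J$, so
\[
\Ent(\bar g)=\frac{s^2}4\cdot\frac{|b|^2}2\,\big(1+O(s^2)\big)
\]
uniformly in $g$. By symmetry and (\ref{subg}),
\[
\E e^{b\cdot\xi}=\E\cosh(b\cdot\xi)\le\E\cosh(b\cdot X)\le e^{|b|^2/2}.
\]
The Gibbs variational inequality then gives
\[
\Ent(g)\ge\E[g\,b\cdot\xi]-\log\E e^{b\cdot\xi}\ge|b|^2/2.
\]
Therefore $\eta_\KL\le\frac{s^2}4(1+O(s^2))$. On the other hand, (\ref{vectorgain}) gives $\eta_\Phi\ge\frac{s^2}4\big(V/H_\Phi(f)+o(1)\big)$. Since $V>H_\Phi(f)$, we have $\eta_\Phi>\eta_\KL$ for small $s$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{PW18} A.~Painsky and G.~Wornell, ``On the universality of the logistic loss function,'' in \emph{Proc. IEEE ISIT}, 2018. arXiv:1805.03804.

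\bibitem{PW20} A.~Painsky and G.~W. Wornell, ``Bregman divergence bounds and universality properties of the logarithmic loss,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020. arXiv:1810.07014.

\bibitem{LO00} R.~Lata{\l}a and K.~Oleszkiewicz, ``Between Sobolev and Poincar\'e,'' in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math., vol.~1745, Springer, 2000.

\bibitem{Cha04} D.~Chafa\"i, ``Entropies, convexity, and functional inequalities,'' \emph{J. Math. Kyoto Univ.}, vol.~44, 2004. arXiv:math/0211103.

\bibitem{Wol07} P.~Wolff, ``Some remarks on functionals with the tensorization property,'' \emph{Bull. Pol. Acad. Sci. Math.}, vol.~55, 2007.

\bibitem{Rag16} M.~Raginsky, ``Strong data processing inequalities and $\Phi$-Sobolev inequalities for discrete channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016. arXiv:1411.3575.

\bibitem{BG18} S.~Beigi and A.~Gohari, ``$\Phi$-entropic measures of correlation,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018. arXiv:1611.01335.

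\bibitem{KO24} B.~Klartag and O.~Ordentlich, ``The strong data processing inequality under the heat flow,'' arXiv:2406.03427, 2024.

\bibitem{WG25} C.~Wang and A.~Gohari, ``On dependence measures based on $f$-divergence and $\Phi$-entropy,'' arXiv:2503.03754, 2025.

\bibitem{APS22} R.~Adamczak, B.~Polaczyk, and M.~Strzelecki, ``Modified log-Sobolev inequalities, Beckner inequalities and moment estimates,'' \emph{J. Funct. Anal.}, vol.~282, 2022.

\bibitem{CRS94} M.-D. Choi, M.~B. Ruskai, and E.~Seneta, ``Equivalence of certain entropy contraction coefficients,'' \emph{Linear Algebra Appl.}, vol.~208/209, 1994.

\bibitem{KLS95} R.~Kannan, L.~Lov\'asz, and M.~Simonovits, ``Isoperimetric problems for convex bodies and a localization lemma,'' \emph{Discrete Comput. Geom.}, vol.~13, 1995.

\bibitem{FG04} M.~Fradelizi and O.~Gu\'edon, ``The extreme points of subsets of $s$-concave probabilities and a geometric localization theorem,'' \emph{Discrete Comput. Geom.}, vol.~31, 2004.

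\bibitem{Sav71} L.~J. Savage, ``Elicitation of personal probabilities and expectations,'' \emph{J. Amer. Statist. Assoc.}, vol.~66, 1971.

\bibitem{RW10} M.~D. Reid and R.~C. Williamson, ``Composite binary losses,'' \emph{J. Mach. Learn. Res.}, vol.~11, 2010.

\bibitem{BB01} H.~H. Bauschke and J.~M. Borwein, ``Joint and separate convexity of the Bregman distance,'' \emph{Stud. Comput. Math.}, vol.~8, 2001.

\bibitem{AG76} R.~Ahlswede and P.~G\'acs, ``Spreading of sets in product spaces and hypercontraction of the Markov operator,'' \emph{Ann. Probab.}, vol.~4, 1976.

\bibitem{AGKN13} V.~Anantharam, A.~Gohari, S.~Kamath, and C.~Nair, ``On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover,'' arXiv:1304.6133, 2013.

\bibitem{BC24} A.~Bristiel and P.~Caputo, ``Entropy inequalities for random walks and permutations,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~60, 2024.

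\bibitem{CLV21} Z.~Chen, K.~Liu, and E.~Vigoda, ``Optimal mixing of Glauber dynamics: Entropy factorization via high-dimensional expansion,'' in \emph{Proc. ACM STOC}, 2021.

\bibitem{MW82} C.~E. Mueller and F.~B. Weissler, ``Hypercontractivity for the heat semigroup for ultraspherical polynomials and on the $n$-sphere,'' \emph{J. Funct. Anal.}, vol.~48, 1982.

\bibitem{BL76} J.~Bergh and J.~L\"ofstr\"om, \emph{Interpolation Spaces: An Introduction}. Springer, 1976.

\bibitem{BGL14} D.~Bakry, I.~Gentil, and M.~Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{CL77} M.-D. Choi and T.-Y. Lam, ``Extremal positive semidefinite forms,'' \emph{Math. Ann.}, vol.~231, 1977.

\end{thebibliography}

\end{document}
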